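\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\begin{document}
\title{Tight Welfare Bounds for Truthful Task Collaboration\\ with Execution Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider task allocation among agents who privately know their probabilities of success, and whose valuations may be nonlinear in these probabilities. We determine the worst-case additive welfare loss of the best ex-post truthful mechanism with post-execution verification. The valuation classes are assumed to contain zero, to be closed under adding constants, and to have uniformly Lipschitz externalities. Each of the $m$ allocations then has a \emph{convexity gap}; write the gaps as $\Gamma_1\ge\dots\ge\Gamma_m$ and suppose that $0<\Gamma_1<\infty$. The \emph{stake} of a mechanism is the most that an agent's own success can change her payment. For deterministic mechanisms with finite stake, the optimal loss is exactly $(\Gamma_1+\Gamma_2)/2$. For randomised mechanisms with stake at most $B$, it is $(1+o(1))(\Gamma_1+\dots+\Gamma_{m-1})/\ln B$ as $B\to\infty$. If all allocations share the same valuation classes, it is $(1+o(1))\Gamma_1(1-e^{-\lambda})/\lambda$ with $\lambda=\ln B/(m-1)$, uniformly in $m$.
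\end{abstract}

\section{Introduction}

This paper is about assigning tasks to agents who may fail to carry them out. Each agent privately knows her probability of success (PoS) in each allocation, and her value for an allocation depends on the PoS of everyone involved. In a delivery market, for instance, what a contract is worth to a customer depends on a reliability that only the courier knows. The designer wants an allocation of high total value and must obtain all this information from the agents.

The payments of \citet{Groves} fail here, because an agent can inflate the others' apparent value by overstating her PoS. \citet{Porter} repaired this with post-execution verification (PEV), which makes payments depend on who actually succeeded. \citet{Ramchurn} added multiple requesters and trust. \citet{Zhao} then considered general valuations, and their main theorem says that the PEV-based mechanism is ex-post truthful exactly when valuations are multilinear in the PoS. That theorem concerns one payment rule, and the authors left open what can be achieved for other valuations.

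The strongest related characterisation we know is due to \citet{Cai}. In their model, welfare is the sum of private values and a publicly known function of privately known probabilities. They show that a deterministic truthful mechanism can maximise it if and only if this function is component-wise convex. \citet{Bergemann} obtain exact efficiency from an unbiased estimate of the state when utilities are linear in the state. \citet{Cowgill} finds the least rent needed to implement a cutoff rule for one agent and a binary decision, when the state is observed whichever decision is taken. For experts with no interest in the decision, \citet{Chen} show that strict incentives require every action to have positive probability, and that small probabilities force large payments. These works do not determine how much welfare must be lost when efficiency is out of reach.

We determine this loss, in the additive worst-case sense, for all valuation classes that contain zero, are closed under adding constants, and have uniformly Lipschitz externalities. The answer depends on one number per allocation, its convexity gap. The gaps vanish for multilinear valuations, and more generally under the convexity condition of Cai et al., so the earlier characterisations describe the case of zero loss. When the gaps $\Gamma_1\ge\dots\ge\Gamma_m$ are finite and not all zero, our main result (Theorem~\ref{thm:main}) is as follows.
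\begin{itemize}
\item The optimal loss of deterministic mechanisms with finite stake is $(\Gamma_1+\Gamma_2)/2$.
\item Randomised mechanisms can be exactly ex-post truthful (in expectation) with arbitrarily small loss. With stake $B\to\infty$, the optimal loss is asymptotic to $(\Gamma_1+\dots+\Gamma_{m-1})/\ln B$.
\item If all allocations have the same valuation classes, the optimal loss is asymptotic to $\Gamma_1(1-e^{-\lambda})/\lambda$ with $\lambda=\ln B/(m-1)$, uniformly in $m$. For large $m$, lotteries therefore save a fixed fraction of the loss only when the stake is exponential in $m$.
\end{itemize}
The lower bounds allow arbitrary payments that depend on all reports and all observed executions. We also give a condition for individual rationality and extend the mechanisms to trust.

\section{The Model}

We use the model of \citet{Zhao} and allow lotteries. The agents are $N=\{1,\dots,n\}$ and the task allocations are $T=\{1,\dots,m\}$, with $n,m\ge2$. Let $Q=[0,1]^n$. The \textbf{type} of agent $i$ is $\theta_i=(v_i,p_i)$, where $p_i=(p_i^\tau)_{\tau\in T}\in[0,1]^T$ lists her PoS and $v_i:T\times Q\to\RR$ is her valuation. With $p^\tau=(p_i^\tau)_{i\in N}$, her value for $\tau$ is $v_i(\tau,p^\tau)$. For a type profile $\theta$, define the vectors
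\[
w_i(\theta)=\big(v_i(\tau,p^\tau)\big)_{\tau\in T},\qquad W(\theta)=\sum_{i\in N}w_i(\theta).
\]
Thus $W_\tau(\theta)$ is the social welfare of $\tau$.

The designer knows only that $v_i(\tau,\cdot)$ lies in a class $\cF_i^\tau$ of functions on $Q$. All combinations of such functions and PoS are possible. An \textbf{externality} of $i$ at $\tau$ is a possible total valuation of the other agents, that is, a function $G=\sum_{j\ne i}f_j$ with $f_j\in\cF_j^\tau$. Let $\cG_i^\tau$ be the set of these functions. We assume throughout:
\begin{itemize}
\item[(A1)] Each $\cF_i^\tau$ contains the zero function and is closed under adding real constants.
\item[(A2)] There is $L<\infty$ such that, for all $i$ and $\tau$, each $G\in\cG_i^\tau$ is $L$-Lipschitz in its $i$th coordinate.
\end{itemize}
Assumption (A1) lets an agent have any fixed cost or benefit for an allocation.

A \textbf{mechanism} $(\pi,x)$ maps the reports $\hat\theta$ to a lottery $\pi(\hat\theta)$ in the probability simplex $\Delta$ on $T$. An allocation $\tau$ is drawn and executed. The mechanism observes $s\in\{0,1\}^n$, whose entries are independent with $\Pr(s_j=1)=p_j^\tau$, and charges agent $i$ the amount $x_i(\hat\theta,\tau,s)$. Nothing is observed about the other allocations. The mechanism is \textbf{deterministic} if $\pi(\hat\theta)$ is always a unit vector $\ee_\tau$.

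\subsection{Solution Concepts}

With true profile $\theta$ and reports $\hat\theta$, the expected utility of $i$ is
\[
\sum_{\tau\in T}\pi_\tau(\hat\theta)\Big(v_i(\tau,p^\tau)-\EE_{s\sim p^\tau}\,x_i(\hat\theta,\tau,s)\Big).
\]

\begin{definition}
A mechanism is \textbf{ex-post truthful} if, for every $\theta$ and $i$, the report $\theta_i$ maximises the expected utility of $i$ when the others report $\theta_{-i}$.
\end{definition}

\begin{definition}
The \textbf{loss} of a mechanism is
\[
\sup_\theta\Big[\max_\tau W_\tau(\theta)-\pi(\theta)\cdot W(\theta)\Big].
\]
Its \textbf{stake} is the supremum of $|x_i(\theta,\tau,(1,s_{-i}))-x_i(\theta,\tau,(0,s_{-i}))|$ over all $i,\theta,\tau,s_{-i}$.
\end{definition}

Efficiency means zero loss. Let $\eps(B)$ be the infimum of the loss over ex-post truthful mechanisms with stake at most $B$. Let $\eps_{\det}$ be the infimum over deterministic ex-post truthful mechanisms with finite stake.

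\subsection{Failure of the PEV-Based Mechanism}

The PEV-based mechanism selects an efficient allocation. Up to a term independent of her report, it pays each agent the others' value with her PoS replaced by $1$ if she succeeded and by $0$ otherwise.

Suppose that a courier can be hired or not. Hiring costs her $0.6$, her PoS is $q=1/2$, and the customer's value is $2q-q^2=0.75$. Not hiring is worth zero to both. Hiring is efficient, but the courier receives $1$ on success and $0$ on failure, so she expects to lose $0.1$ and prefers to overstate her cost. If arbitrary fixed costs are added to this example, our results show that no finite-stake payment rule restores efficiency. The optimal loss is $1/8$ without lotteries, and is asymptotic to $1/(4\ln B)$ with them.

\section{Optimal Loss of Mechanisms with Verification}

For a function $r$ on $Q$, let $\osc r=\sup r-\inf r$. We call $r$ \emph{$\Lambda$-Lipschitz} if it is $\Lambda$-Lipschitz in each coordinate separately. In that case $\osc r\le n\Lambda$.

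\begin{definition}
A \textbf{corrector} for $\tau$ is a Lipschitz function $r:Q\to\RR$ such that $r(z)+G(z)$ is convex in $z_i$ for every $i$, every $G\in\cG_i^\tau$ and every fixed $z_{-i}$. The \textbf{convexity gap} $\Gamma_\tau$ is the infimum of $\osc r$ over the correctors for $\tau$, and is $\infty$ if there are none.
\end{definition}

The correctors for $\tau$ form a convex set that is closed under adding constants. Each is convex in every coordinate, because $0\in\cG_i^\tau$. A corrector is a multi-agent relative of the convex utility floor in \citet[Proposition~1]{Cowgill}, but we add it to the allocation objective.

The \textbf{corrected mechanism} has the following parameters: a $\Lambda$-Lipschitz corrector $r_\tau$ for each $\tau$, numbers $\beta\ge1$ and $C\ge0$, and a nondecreasing, continuously differentiable function $\phi$ on $[0,1]$ with
\begin{equation}\label{eq:phi}
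u\le\phi(u)\le\beta u .
\end{equation}
Put $\Psi(\xi)=C\sum_\tau\int_0^{\xi_\tau}u\phi'(u)\,du$ and
\[
S(\xi,\theta)=\sum_{\tau\in T}\Big(\xi_\tau W_\tau(\theta)+\phi(\xi_\tau)\,r_\tau(p^\tau)\Big)-\Psi(\xi).
\]
The mechanism selects a maximiser $\xi=\pi(\hat\theta)$ of $S(\cdot,\hat\theta)$ on $\Delta$. For an agent $i$ and an allocation $\tau$ with $\xi_\tau>0$, let
\[
K_\tau(z)=\Big(\sum_{j\ne i}\hat v_j(\tau,z)+r_\tau(z)\Big)+\Big(\frac{\phi(\xi_\tau)}{\xi_\tau}-1\Big)r_\tau(z).
\]
By \eqref{eq:phi}, $K_\tau$ is convex and $(L+\beta\Lambda)$-Lipschitz in $z_i$. Choose a subgradient $b$ with respect to $z_i$ at $\hat p^\tau$ such that $|b|\le L+\beta\Lambda$. The payment is
\begin{equation}\label{eq:pay}
x_i(\hat\theta,\tau,s)=g_i(\hat\theta_{-i})+\Psi(\xi)-\big[K_\tau(\hat p^\tau)+b\,(s_i-\hat p_i^\tau)\big],
\end{equation}
where $g_i$ is an arbitrary function. Payments at allocations with $\xi_\tau=0$ are set to zero.

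For multilinear valuations we can take $r_\tau=0$, $C=0$ and $\phi(u)=u$. This gives the PEV-based allocation and, when the others are truthful, the PEV-based payment. In general, the bracket in \eqref{eq:pay} is a scoring rule in the form of \citet{Savage}, combined with Groves payments as in \citet{Cai} and weighted by an inverse probability as in \citet{Chen}. Optimising over lotteries, with or without a regulariser, is also a known source of truthfulness \citep{DD,HK}. The new element is the choice of $\phi$ and $\Psi$, which we will show to be asymptotically optimal.

\subsection{Correcting the Convexity Gap is Sufficient}

Both the upper and the lower bound involve the following function. For $a>0$ and $\beta>1$, let
\[
h(a)=\frac{1-e^{-a}}{1-e^{-ma}},\qquad l(a)=e^{-(m-1)a}h(a),\qquad
F_m(\beta)=\sup_{a>0}\frac{h(a)-\beta\,l(a)}{a}.
\]

\begin{lemma}\label{lem:phi}
For every $\beta>1$ there is an increasing, continuously differentiable $\phi$ satisfying \eqref{eq:phi} such that $\sum_\tau\xi_\tau(1-\xi_\tau)\phi'(\xi_\tau)\le F_m(\beta)$ for all $\xi\in\Delta$.
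\end{lemma}

\begin{proof}
The ratio defining $F=F_m(\beta)$ tends to $-\infty$ as $a\to0$, and tends to zero through positive values as $a\to\infty$. It therefore has a maximiser $a_*$. Write $h=h(a_*)$ and $l=l(a_*)$. Then $0<l<h<1$, and
\[
h-\beta l=Fa_*,\qquad h'(a_*)-\beta l'(a_*)=F .
\]
Choose $\alpha,\gamma\in\RR$ so that $k(u)=\alpha/(1-u)+\gamma/u$ satisfies $k(l)=\beta$ and $k(h)=1$. This is possible because $u(1-u)k(u)$ ranges over all affine functions. For every $a$ we have $h(a)/l(a)=e^{(m-1)a}$ and $(1-l(a))/(1-h(a))=e^a$. Hence
\[
\int_{l(a)}^{h(a)}k(u)\,du=\big(\alpha+(m-1)\gamma\big)a .
\]
Differentiating at $a_*$ gives $\alpha+(m-1)\gamma=F$. Consequently $\int_l^hk=h-\beta l<h-l$.

So $k<1$ somewhere in $(l,h)$, while $k\ge1$ at both endpoints. Thus $k$ is not monotone, which forces $\alpha\gamma>0$. Since $k(h)>0$, both $\alpha$ and $\gamma$ are positive. It follows that $k$ is positive and convex on $(0,1)$, with its minimum in $(l,h)$. In particular, $k\ge\beta$ on $(0,l]$, $k\le\beta$ on $[l,h]$, and $k\ge1$ on $[h,1)$.

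Set $\phi(0)=0$, and let $\phi'$ equal $\beta$ on $[0,l]$, $k$ on $[l,h]$, and $1$ on $[h,1]$. Then $\phi'$ is continuous, $0<\phi'\le\beta$, and $\phi(u)=u$ for $u\ge h$. On $[0,h]$, the function $\phi(u)-u$ first increases, then decreases, and vanishes at both ends. This proves \eqref{eq:phi}. Finally, $\phi'\le k$ gives $u(1-u)\phi'(u)\le\alpha u+\gamma(1-u)$. Summing over the coordinates of $\xi$ gives the bound $\alpha+(m-1)\gamma=F$.
\end{proof}

\begin{theorem}\label{thm:upper}
Assume (A1) and (A2). For each $\tau$, let $r_\tau$ be a $\Lambda$-Lipschitz corrector with $\osc r_\tau=C_\tau$. The corrected mechanism is ex-post truthful and has stake at most $L+\beta\Lambda$. After adding constants to the correctors, its parameters can be chosen to give any one of the following:
\begin{enumerate}
\item[(a)] a deterministic mechanism, with $\beta=1$ and loss at most $\max_{\sigma\ne\tau}(C_\sigma+C_\tau)/2$;
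\item[(b)] for any $\beta\ge2$, loss at most $\big(\sum_\tau C_\tau-\min_\tau C_\tau\big)/\ln(1+\beta)$;
\item[(c)] for any $\beta>1$, loss at most $F_m(\beta)\max_\tau C_\tau$.
\end{enumerate}
\end{theorem}

\begin{proof}
The stake bound is immediate from \eqref{eq:pay}. Suppose that all agents except possibly $i$ report truthfully, and let $\xi$ be the selected lottery. By convexity, the bracket in \eqref{eq:pay} has expectation
\[
K_\tau(\hat p^\tau)+b\,(p_i^\tau-\hat p_i^\tau)\le K_\tau(p^\tau).
\]
Since $\phi(0)=0$, the expected utility of $i$ is therefore at most
\[
S(\xi,\theta)-g_i(\theta_{-i})\le\max_{\eta\in\Delta}S(\eta,\theta)-g_i(\theta_{-i}).
\]
A truthful report attains the right-hand side, so the mechanism is ex-post truthful.

Now let all reports be truthful, and let $\sigma$ be an allocation of maximum welfare.

(a) Take $\phi(u)=u$ and $C=0$, and shift each $r_\tau$ into $[-C_\tau/2,C_\tau/2]$. The objective is linear in $\xi$, so we can select a vertex $\ee_\tau$. If $\tau\ne\sigma$, then
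\[
W_\sigma-W_\tau\le r_\tau(p^\tau)-r_\sigma(p^\sigma)\le(C_\sigma+C_\tau)/2 .
\]

For (b) and (c), shift each $r_\tau$ into $[0,C_\tau]$. At the maximiser $\xi$, the derivative of $S$ in the direction $\ee_\sigma-\xi$ is nonpositive. That is,
\begin{equation}\label{eq:foc}
W_\sigma-\xi\cdot W\le\sum_{\tau\ne\sigma}\xi_\tau\phi'(\xi_\tau)\big(r_\tau(p^\tau)-C\xi_\tau\big)
+(1-\xi_\sigma)\phi'(\xi_\sigma)\big(C\xi_\sigma-r_\sigma(p^\sigma)\big).
\end{equation}

(b) Take $C=0$ and $\phi(u)=\ln(1+\beta u)/\ln(1+\beta)$. This satisfies \eqref{eq:phi} by concavity and because $\ln(1+\beta)>1$. The last term of \eqref{eq:foc} is nonpositive, and $u\phi'(u)\le1/\ln(1+\beta)$. The bound follows.

(c) Take $C=\max_\tau C_\tau$ and the function $\phi$ of Lemma~\ref{lem:phi}. The right-hand side of \eqref{eq:foc} is at most $C\sum_\tau\xi_\tau(1-\xi_\tau)\phi'(\xi_\tau)\le CF_m(\beta)$.
\end{proof}

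In (b), the probability of a bad allocation is at most inversely proportional to its welfare deficit. This resembles inverse gap weighting in bandit learning \citep{AL,FR}.

\subsection{The Loss is also Necessary}

We first show that correctors can be extracted from any ex-post truthful mechanism with finite loss and stake. The main difficulty is that truthfulness gives a separate convex utility function for each agent \citep{Rochet}, whereas a corrector must serve all agents at once. We obtain a common function by averaging the mechanism over redistributions of value among the agents, in the manner of the Hunt--Stein argument in statistics.

Two classical facts are used.
\begin{itemize}
\item Every abelian group has an \emph{invariant mean}: a positive, translation-invariant linear functional $M$ on all bounded real functions on the group, with $M(1)=1$ \citep[see][]{Day}.
\item Consider a function on the product of a compact convex set and a nonempty convex set, each in a topological vector space. If it is affine and continuous in each argument separately, then $\max\inf=\inf\max$, with the maximum taken over the compact set \citep{Sion}.
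\end{itemize}
Let $\Delta^\circ$ be the set of lotteries with full support. We write a PoS profile $p\in Q^T$ as $(p^\tau,p^{-\tau})$.

\begin{lemma}\label{lem:potential}
Assume (A1). Suppose that an ex-post truthful mechanism has loss $\eps<\infty$ and stake at most $B<\infty$. Then there is a function $R:\Delta^\circ\times Q^T\to\RR$ with the following properties.
\begin{enumerate}
\item[(i)] If $\xi\in\Delta^\circ$, $a>0$ and $\xi'=e^{-a}\xi+(1-e^{-a})\ee_\tau$, then $R(\xi',p)-R(\xi,p)\ge-\eps a$ for all $p$. If the mechanism is deterministic, the difference is at least $-\eps(1-e^{-a})$.
\item[(ii)] For each $\tau$ and $p^{-\tau}$, there are $B$-Lipschitz correctors $(r_\xi)_{\xi\in\Delta^\circ}$ for $\tau$ such that, for all $\xi,\xi'\in\Delta^\circ$,
\[
R(\xi',(z,p^{-\tau}))-R(\xi,(z,p^{-\tau}))=\xi'_\tau r_{\xi'}(z)-\xi_\tau r_\xi(z)+\mathrm{const},
\]
where the constant does not depend on $z\in Q$.
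\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: averaging.} Let $U_i(\theta)$ be the expected utility of $i$ under truthful reports, and put
\[
y_i^\tau(\theta)=\pi_\tau(\theta)\,\EE_{s_{-i}\sim p^\tau_{-i}}\big[x_i(\theta,\tau,(0,s_{-i}))-x_i(\theta,\tau,(1,s_{-i}))\big].
\]
Let $\theta$ and $\theta'$ differ only in the type of $i$. Type $\theta_i'$ does not gain by reporting $\theta_i$, and the stake is at most $B$. Hence
\begin{equation}\label{eq:ic}
U_i(\theta')-U_i(\theta)\ge\pi(\theta)\cdot\big(w_i(\theta')-w_i(\theta)\big)+y_i(\theta)\cdot(p_i'-p_i),
\qquad |y_i^\tau(\theta)|\le B\pi_\tau(\theta).
\end{equation}
For $\xi=\pi(\theta)$, $X=W(\theta)$ and every $\tau$, the loss bound gives
\begin{equation}\label{eq:loss}
X_\tau-\xi\cdot X\le\eps(1-\chi\xi_\tau),
\end{equation}
where $\chi=1$ if the given mechanism is deterministic and $\chi=0$ otherwise.

For an array $t=(t_j^\tau)$ of real numbers, let $\theta+t$ be the profile obtained by adding $t_j^\tau$ to each $v_j(\tau,\cdot)$. Let $Z$ be the group of arrays with $\sum_jt_j^\tau=0$ for every $\tau$, and let $M$ be an invariant mean on $Z$. Let $0_i$ be the type with zero valuation and zero PoS. Define
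\begin{gather*}
\bar\pi(\theta)=M_t\,\pi(\theta+t),\qquad \bar y_i(\theta)=M_t\,y_i(\theta+t),\\
\bar U_i(\theta)=M_t\big[U_i(\theta+t)-U_i((0_i,\theta_{-i})+t)\big].
\end{gather*}
The last bracket is bounded in $t$, by \eqref{eq:ic} applied in both directions. Translation by $t\in Z$ changes neither $W$ nor the differences $w_i(\theta')-w_i(\theta)$. Therefore $\bar\pi$, $\bar y_i$ and $\bar U_i$ satisfy \eqref{eq:ic} and \eqref{eq:loss}, with the same $\chi$. In addition, $\bar\pi(\theta)\in\Delta$ and $\bar\pi(\theta+t)=\bar\pi(\theta)$ for $t\in Z$.

\emph{Step 2: a common convex function.} Fix $i$ and $\theta_{-i}$. By \eqref{eq:ic} in both directions, $\bar U_i$ depends on $\theta_i$ only through $(w,q)=(w_i(\theta),p_i)$. Write it as $u_i(w,q)$. By (A1), $u_i$ is defined on all of $\RR^T\times[0,1]^T$. It is convex, because \eqref{eq:ic} provides a supporting affine function at every point.

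Given $\theta$ and $X\in\RR^T$, let $\pi_\theta(X)=\bar\pi(\theta+t)$, where $t$ is any array with $W(\theta+t)=X$. Two such arrays differ by an element of $Z$, so this is well defined. Put $w_{-i}=\sum_{j\ne i}w_j(\theta)$. Choosing $t$ to affect only agent $i$ shows that $\pi_\theta(X)$ is a subgradient at $X$ of the convex function
\begin{equation}\label{eq:Phi}
\Phi_\theta(X)=u_i(X-w_{-i},p_i)-u_i(-w_{-i},p_i).
\end{equation}
Since $\Phi_\theta(0)=0$, integration along a segment gives
\begin{equation}\label{eq:int}
\Phi_\theta(X)=\int_0^1\pi_\theta(cX)\cdot X\,dc .
\end{equation}
By \eqref{eq:int}, $\Phi_\theta$ is the same function for every $i$. By \eqref{eq:Phi}, it does not depend on $v_i$. Changing the valuations one agent at a time, we conclude that it depends on $\theta$ only through $p$. Write it as $\Phi(X,p)$, and define
\[
R(\xi,p)=\inf_{X\in\RR^T}\big[\Phi(X,p)-\xi\cdot X\big].
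\]

\emph{Step 3: finiteness and property (i).} Fix $p$ and a profile $\theta$ with these PoS, and omit $p$ from the notation. The entries of $\pi_\theta$ sum to one, so $\Phi(X)-\xi\cdot X$ is unchanged when a common constant is added to all coordinates of $X$. We may thus assume that $\max_\tau X_\tau=0$. Put $D=-\min_\tau X_\tau$. By \eqref{eq:loss} and \eqref{eq:int},
\[
\Phi(X)-\xi\cdot X\ge-\int_0^1\min\{D,\eps/c\}\,dc+D\min_\tau\xi_\tau
\ge-2\sqrt{D\eps}+D\min_\tau\xi_\tau .
\]
For $\xi\in\Delta^\circ$, this tends to infinity with $D$. So the infimum is attained at some $X^\xi$, and $\xi$ is a subgradient of $\Phi$ there.

We claim that \eqref{eq:loss} holds for $\xi$ and $X=X^\xi$. With $d=X-\chi\eps\ee_\tau$, the claim reads $\xi\cdot d\ge X_\tau-\eps$. For $\delta>0$, monotonicity of subgradients and \eqref{eq:loss} at $X-\delta d$ give
\[
\xi\cdot d\ge\pi_\theta(X-\delta d)\cdot d\ge X_\tau-\eps-O(\delta).
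\]
Letting $\delta\to0$ proves the claim.

The function $R$ is finite and concave on $\Delta^\circ$, so it is locally Lipschitz. Let $\xi(c)=e^{-c}\xi+(1-e^{-c})\ee_\tau$ for $c\ge0$. By the definition of $R$,
\[
R(\xi(c'))\le R(\xi(c))-\big(\xi(c')-\xi(c)\big)\cdot X^{\xi(c)},
\]
with equality at $c'=c$. Thus, wherever the derivative exists,
\[
\frac{d}{dc}R(\xi(c))=-\big(\ee_\tau-\xi(c)\big)\cdot X^{\xi(c)}\ge-\eps\big(1-\chi\xi_\tau(c)\big).
\]
This is at least $-\eps$, and at least $-\eps e^{-c}$ if $\chi=1$. Integrating over $[0,a]$ proves (i).

\emph{Step 4: property (ii).} Fix $\tau$ and $p^{-\tau}$, and write $R_\xi(z)=R(\xi,(z,p^{-\tau}))$. Take any $i$, $z_{-i}$ and $G\in\cG_i^\tau$. Choose $\theta_{-i}$ with the prescribed PoS and with valuations that sum to $G$ at $\tau$ and vanish at the other allocations. With $q=(z_i,p_i^{-\tau})$, put
\[
V_\xi(z_i)=\inf_{w\in\RR^T}\big[u_i(w,q)-\xi\cdot w\big].
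\]
Substituting $X=w+G(z)\ee_\tau$ in \eqref{eq:Phi} yields
\begin{equation}\label{eq:RV}
R_\xi(z)=V_\xi(z_i)-\xi_\tau G(z)-u_i(-G(z)\ee_\tau,q).
\end{equation}
In particular, $V_\xi$ is finite. It is convex, being a partial infimum of a jointly convex function. By \eqref{eq:ic},
\[
u_i(w+B|\delta|\ee_\tau,\;q+\delta\ee_\tau)\ge u_i(w,q)
\]
whenever $z_i+\delta\in[0,1]$. Hence $V_\xi(z_i+\delta)\ge V_\xi(z_i)-B\xi_\tau|\delta|$, so $V_\xi$ is $B\xi_\tau$-Lipschitz.

For $\xi,\eta\in\Delta^\circ$, define
\[
J_{\xi,\eta}(z)=R_\xi(z)-R_\eta(z)-R_\xi(0)+R_\eta(0).
\]
The last term of \eqref{eq:RV} cancels in $R_\xi-R_\eta$. Taking $G=0$, for each $i$ and $z_{-i}$, shows that $J_{\xi,\eta}$ is $B(\xi_\tau+\eta_\tau)$-Lipschitz. It follows that
\[
|J_{\xi,\eta}-J_{\xi,\eta'}|=|J_{\eta',\eta}|\le nB(\eta_\tau+\eta'_\tau).
\]
So the limit $r_\xi=\xi_\tau^{-1}\lim_{\eta_\tau\to0}J_{\xi,\eta}$ exists and is $B$-Lipschitz. Its definition does not involve $i$ or $G$.

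For a general $G$, equation \eqref{eq:RV} shows that $J_{\xi,\eta}+\xi_\tau G-V_\xi$ equals $\eta_\tau G-V_\eta$ plus a constant, as a function of $z_i$. The increment of $\eta_\tau G-V_\eta$ between any two points tends to zero with $\eta_\tau$. Therefore $\xi_\tau(r_\xi+G)-V_\xi$ is constant in $z_i$, and $r_\xi+G$ is convex in $z_i$. Thus $r_\xi$ is a corrector. Finally, $\xi'_\tau r_{\xi'}-\xi_\tau r_\xi=J_{\xi',\xi}$, which proves (ii).
\end{proof}

We now apply the lemma along a closed tour of lotteries that moves towards each allocation in turn.

\begin{theorem}\label{thm:lower}
Assume (A1). Suppose that an ex-post truthful mechanism has loss $\eps<\infty$ and stake at most $B<\infty$. Then $\Gamma_\tau\le nB$ for all $\tau$. Moreover, for any $a_1,\dots,a_m>0$, put
\[
A=\sum_\tau a_\tau,\qquad h_\tau=\frac{1-e^{-a_\tau}}{1-e^{-A}},\qquad l_\tau=e^{-(A-a_\tau)}h_\tau .
\]
Then
\begin{equation}\label{eq:cycle}
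\sum_{\tau\in T}\max\{0,\;h_\tau\Gamma_\tau-nB\,l_\tau\}\le\eps A .
\end{equation}
For a deterministic mechanism, the right-hand side can be replaced by $\eps\sum_\tau(1-e^{-a_\tau})$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:potential}(ii) provides a $B$-Lipschitz corrector for each $\tau$, so $\Gamma_\tau\le nB$.

For continuous $r$, $\osc r$ is the maximum of $\int r\,d(\nu-\mu)$ over pairs of Borel probability measures on $Q$. These pairs form a weak-$*$ compact convex set. The minimax theorem therefore gives probability measures $\mu_\tau,\nu_\tau$ such that
\begin{equation}\label{eq:dual}
\int r\,d(\nu_\tau-\mu_\tau)\ge\Gamma_\tau\quad\text{for every corrector $r$ for $\tau$.}
\end{equation}

Choose lotteries $\xi^0,\dots,\xi^m$ with $\xi^m=\xi^0$ and
\[
\xi^\tau=e^{-a_\tau}\xi^{\tau-1}+(1-e^{-a_\tau})\ee_\tau\qquad(\tau=1,\dots,m).
\]
They exist because the composition of these $m$ maps is a contraction of $\Delta$. Every step $\sigma\ne\tau$ multiplies coordinate $\tau$ by $e^{-a_\sigma}$, so $\xi^{\tau-1}_\tau=e^{-(A-a_\tau)}\xi^\tau_\tau$. Together with step $\tau$, this gives $\xi^\tau_\tau=h_\tau$ and $\xi^{\tau-1}_\tau=l_\tau$. In particular, all the lotteries have full support.

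Let $c_\tau=\eps a_\tau$, or $c_\tau=\eps(1-e^{-a_\tau})$ in the deterministic case. Define
\[
d_\tau(p)=R(\xi^\tau,p)-R(\xi^{\tau-1},p)+c_\tau .
\]
By part (i) of the lemma, $d_\tau\ge0$. By part (ii), applied to every allocation, $d_\tau$ is Lipschitz in $p$. Since the tour is closed, $\sum_\tau d_\tau(p)=\sum_\tau c_\tau$ for every $p$.

Fix $p^{-\tau}$. As a function of $p^\tau$, $d_\tau$ equals $h_\tau r-l_\tau r'$ plus a constant, where $r$ and $r'$ are $B$-Lipschitz correctors for $\tau$. Using $d_\tau\ge0$, then \eqref{eq:dual} and $\osc r'\le nB$, we get
\[
\int d_\tau\,d\nu_\tau\ge\int d_\tau\,d(\nu_\tau-\mu_\tau)\ge h_\tau\Gamma_\tau-nB\,l_\tau .
\]
The left-hand side is also nonnegative. Integrating $\sum_\tau d_\tau=\sum_\tau c_\tau$ against $\nu_1\otimes\dots\otimes\nu_m$ completes the proof.
\end{proof}

\subsection{The Bounds Match}

\begin{theorem}[Main theorem]\label{thm:main}
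Assume (A1) and (A2). Number the allocations so that $\Gamma_1\ge\dots\ge\Gamma_m$, and suppose that $0<\Gamma_1<\infty$.
\begin{enumerate}
\item[(a)] $\eps_{\det}=(\Gamma_1+\Gamma_2)/2$.
\item[(b)] $\lim_{B\to\infty}\eps(B)\ln B=\Gamma_1+\dots+\Gamma_{m-1}$.
\item[(c)] Suppose that the classes $\cF_i^\tau$ do not depend on $\tau$, and let $\Gamma$ be the common gap. For every $\Lambda$-Lipschitz corrector $r$ and every $B>L+\Lambda$,
\begin{equation}\label{eq:sandwich}
\Gamma\,F_m\Big(\frac{nB}{\Gamma}\Big)\le\eps(B)\le(\osc r)\,F_m\Big(\frac{B-L}{\Lambda}\Big).
\end{equation}
Consequently, for fixed $n$ and fixed classes, as $B\to\infty$ and uniformly in $m\ge2$,
\[
\eps(B)=(1+o(1))\,\Gamma\,\frac{1-e^{-\lambda}}{\lambda},\qquad\lambda=\frac{\ln B}{m-1}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The upper bound is Theorem~\ref{thm:upper}(a) with $C_\tau\to\Gamma_\tau$. For the lower bound, use the deterministic case of Theorem~\ref{thm:lower}, letting $a_1=a_2\to\infty$ and all other $a_\tau\to0$. Then $h_1,h_2\to1$ and $l_1,l_2\to0$, so $\Gamma_1+\Gamma_2\le2\eps$.

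(b) For the upper bound, apply Theorem~\ref{thm:upper}(b) with $\beta=(B-L)/\Lambda$. Let $B\to\infty$, and then let $C_\tau\to\Gamma_\tau$.

For the lower bound, put $a=\sqrt{\ln B}$. Take $a_\tau=a$ for $\tau<m$ and $a_m=\ln B+a$. For $\tau<m$ we have $h_\tau\ge1-e^{-a}$ and $l_\tau\le e^{-a}/B$. Hence \eqref{eq:cycle} gives
\[
\eps(B)\,(\ln B+ma)\ge\sum_{\tau<m}\big((1-e^{-a})\Gamma_\tau-ne^{-a}\big),
\]
and the claim follows as $B\to\infty$.

(c) Both arguments of $F_m$ exceed one, since $0<\Gamma\le n\Lambda$ and $B>L+\Lambda$. The left inequality in \eqref{eq:sandwich} is \eqref{eq:cycle} with all $a_\tau$ equal, optimised over their common value. The right inequality is Theorem~\ref{thm:upper}(c).

Let $f(a)=(1-e^{-a})/a$. Since $f$ decreases and $af(a)$ increases, $f(ca)/f(a)$ lies between $1$ and $1/c$ for all $a,c>0$. Put $\lambda_\beta=\ln\beta/(m-1)$ and write
\[
F_m(\beta)=\sup_{a>0}f(a)\,\frac{1-\beta e^{-(m-1)a}}{1-e^{-ma}} .
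\]
The fraction is at most one, and it is positive only for $a>\lambda_\beta$. At $a=(1+\delta)\lambda_\beta$ with $\delta>0$, it is at least $1-\beta^{-\delta}$. Thus
\[
\frac{1-\beta^{-\delta}}{1+\delta}\,f(\lambda_\beta)\le F_m(\beta)\le f(\lambda_\beta).
\]
Taking $\delta=(\ln\beta)^{-1/2}$ shows that $F_m(\beta)/f(\lambda_\beta)\to1$ as $\beta\to\infty$, uniformly in $m$. For both values of $\beta$ in \eqref{eq:sandwich}, we have $\lambda_\beta/\lambda=\ln\beta/\ln B\to1$. So $\eps(B)/f(\lambda)$ lies between $(1-o(1))\Gamma$ and $(1+o(1))\osc r$, uniformly in $m$. Since $\osc r$ can be taken arbitrarily close to $\Gamma$, the result follows.
\end{proof}

The two excluded cases are also settled. If $\Gamma_1=\infty$, Theorem~\ref{thm:lower} rules out finite loss with finite stake. If $\Gamma_1=0$, then every $G\in\cG_i^\tau$ is convex in $z_i$, as a uniform limit of such functions. Zero is then a corrector, and Theorem~\ref{thm:upper}(a) gives an efficient mechanism. So, under (A1) and (A2), efficiency is ex-post implementable with finite stake exactly when each externality of each agent $i$ is convex in $z_i$. This is the counterpart of the condition of \citet{Cai}, and lotteries do not relax it.

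The gap is easy to compute when the designer knows a bound on curvature.

\begin{corollary}\label{cor:curv}
Let $L\ge\kappa/2>0$. Let each $\cF_j^\tau$ consist of all $f$ such that, for every $i\ne j$, the function $(n-1)f$ is $L$-Lipschitz in $z_i$ and $(n-1)f+\kappa z_i^2/2$ is convex in $z_i$. Then $\eps_{\det}=n\kappa/8$. For $B>L+\kappa/2$,
\[
\frac{n\kappa}{8}\,F_m\Big(\frac{8B}{\kappa}\Big)\le\eps(B)\le\frac{n\kappa}{8}\,F_m\Big(\frac{2(B-L)}{\kappa}\Big).
\]
\end{corollary}

\begin{proof}
The function $\frac\kappa2\sum_i(z_i-\frac12)^2$ is a $(\kappa/2)$-Lipschitz corrector with oscillation $n\kappa/8$. Conversely, $\kappa z_i(1-z_i)/2$ belongs to $\cG_i^\tau$. Every corrector $r$ therefore satisfies
\[
\tfrac12\big(r(0,z_{-i})+r(1,z_{-i})\big)\ge r(\tfrac12,z_{-i})+\kappa/8 .
\]
Start at the centre of $Q$, and move each coordinate in turn to the endpoint where $r$ is larger. This increases $r$ by at least $n\kappa/8$. Hence $\Gamma=n\kappa/8$, and Theorem~\ref{thm:main} applies.
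\end{proof}

In the courier example, the same argument in one coordinate gives the gaps $1/4$ and $0$, and hence the losses quoted there.

\subsection{Conditions for Individual Rationality}

The condition on valuations used by \citet[Proposition~1]{Zhao} also ensures participation in the corrected mechanism, at no cost in loss or stake.

\begin{proposition}
Suppose that the set $T_i$ of allocations giving $i$ no task is nonempty. Then $g_i$ can be chosen so that, under truthful reports, $i$ has nonnegative expected utility whenever $v_i(\tau,\cdot)\ge0$ for all $\tau\in T_i$.
\end{proposition}

\begin{proof}
Let $\Delta_i$ be the set of lotteries supported on $T_i$, and let $(0,q)$ be the type with zero valuation and PoS $q$. Put
\[
g_i(\theta_{-i})=\inf_{q\in[0,1]^T}\;\max_{\xi\in\Delta_i}S\big(\xi,((0,q),\theta_{-i})\big).
\]
This is finite by (A2). Under the stated condition, $S(\xi,\theta)\ge S(\xi,((0,p_i),\theta_{-i}))$ for all $\xi\in\Delta_i$. So the truthful utility $\max_{\xi\in\Delta}S(\xi,\theta)-g_i(\theta_{-i})$ is nonnegative.
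\end{proof}

\section{Extension to Environments with Trust}

In the trust model of \citet{Ramchurn} and \citet{Zhao}, each agent privately holds an opinion about every agent's PoS. The true PoS profile $\rho^\tau\in Q$ is obtained from these opinions by a known aggregation rule. One report can now affect every coordinate of the computed profile $\hat\rho^\tau$, so convexity in a single coordinate is no longer enough for our argument.

\begin{definition}
A function $K$ on $Q$ is \textbf{multilinearly supported} if for every $z\in Q$ there is a multilinear function $P$ with $P\le K$ on $Q$ and $P(z)=K(z)$.
\end{definition}

\begin{corollary}
In the setting of Theorem~\ref{thm:upper}, suppose that $r_\tau+G$ is multilinearly supported for all $\tau$, $i$ and $G\in\cG_i^\tau$. Then, for every aggregation rule, each of the loss bounds (a)--(c) of that theorem is achieved by an ex-post truthful mechanism in the trust model.
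\end{corollary}

\begin{proof}
Use $\hat\rho^\tau$ in place of $\hat p^\tau$. The function $K_\tau$ is a nonnegative combination of multilinearly supported functions, so it has a multilinear support $P$ at $\hat\rho^\tau$. Replace the bracket in \eqref{eq:pay} by $P(s)$. By independence, its expectation is $P(\rho^\tau)\le K_\tau(\rho^\tau)$, with equality under truthful reports. The proofs of truthfulness and of the loss bounds are otherwise unchanged.
\end{proof}

The stake now depends on the slopes of the supports, and we claim no lower bound for this model. The corollary applies, with the quadratic corrector of Corollary~\ref{cor:curv}, whenever every $G+\kappa\|z\|^2/2$ is Lipschitz and jointly convex. It also applies to multilinear valuations, with $r_\tau=0$ and zero loss. So when aggregated trust is the true PoS, the multilinear aggregation required in \citet[Corollary~1]{Zhao} is not needed for an efficient ex-post truthful mechanism.

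\section{Discussions}

\subsection{Link to Interdependent Valuations}

Without verification, efficiency with interdependent values and multidimensional types is generically impossible \citep{JM}. \citet{Mezzetti} restores it when agents observe their own payoffs after the allocation and report them. Here no such observation is available, and a single binary outcome is the only evidence about an agent's PoS. Theorem~\ref{thm:main} measures how much welfare this evidence can secure.

\subsection{When Welfare Differences are Bounded}

Our mechanisms need no bound on fixed costs and benefits, and the lower bounds rely on the absence of such a bound in (A1). Suppose instead that the welfare of any two allocations is known to differ by at most $D$. For $\beta\ge m$, we can restrict the corrected mechanism to lotteries with all entries at least $1/\beta$, and use $\phi=1$ and $C=0$. The truthfulness proof still applies, and the loss is at most $(m-1)D/\beta$. The logarithmic rate is therefore the cost of a guarantee that holds at every scale of values. We have not determined the optimal loss as a joint function of $D$ and $B$.

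\subsection{Computing the Allocation}

In all three parts of Theorem~\ref{thm:upper}, the lottery solves a separable concave maximisation on the simplex. This is clear for (a) and (b). In (c), the derivative of the term for $\tau$ is $W_\tau$ plus a convex combination of $C(1-u)\phi'(u)$ and $-Cu\phi'(u)$, and both of these are nonincreasing for the function in Lemma~\ref{lem:phi}. The problem has one variable per allocation, so implicitly described allocation sets need further work.

\section{Conclusions}

We considered task allocation with execution uncertainty for valuation classes that contain zero, are closed under adding constants, and have uniformly Lipschitz externalities. For these classes, the convexity gaps determine the welfare cost of ex-post truthfulness. They do so exactly for deterministic mechanisms with finite stake, and with the sharp leading constant for randomised mechanisms as the stake grows. Multilinear valuations are one case in which all gaps vanish. The exact loss at a fixed finite stake and matching lower bounds for the trust model remain open.

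\begin{thebibliography}{99}

\bibitem[Abe and Long(1999)]{AL}
Abe, N., and Long, P.~M. 1999. Associative reinforcement learning using linear probabilistic concepts. In \emph{ICML}.

\bibitem[Bergemann et~al.(2024)]{Bergemann}
Bergemann, D.; Bojko, M.; D\"utting, P.; Paes Leme, R.; Xu, H.; and Zuo, S. 2024. Data-driven mechanism design: Jointly eliciting preferences and information. arXiv:2412.16132.

\bibitem[Cai et~al.(2013)]{Cai}
Cai, Y.; Mahdian, M.; Mehta, A.; and Waggoner, B. 2013. Designing markets for daily deals. In \emph{WINE}. arXiv:1310.0548.

\bibitem[Chen et~al.(2011)]{Chen}
Chen, Y.; Kash, I.; Ruberry, M.; and Shnayder, V. 2011. Decision markets with good incentives. In \emph{WINE}.

\bibitem[Cowgill(2026)]{Cowgill}
Cowgill, B. 2026. Contracting for decision-relevant beliefs. arXiv:2609.23285.

\bibitem[Day(1957)]{Day}
Day, M.~M. 1957. Amenable semigroups. \emph{Illinois Journal of Mathematics} 1:509--544.

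\bibitem[Dobzinski and Dughmi(2009)]{DD}
Dobzinski, S., and Dughmi, S. 2009. On the power of randomization in algorithmic mechanism design. In \emph{FOCS}.

\bibitem[Foster and Rakhlin(2020)]{FR}
Foster, D.~J., and Rakhlin, A. 2020. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. In \emph{ICML}.

\bibitem[Groves(1973)]{Groves}
Groves, T. 1973. Incentives in teams. \emph{Econometrica} 41:617--631.

\bibitem[Huang and Kannan(2012)]{HK}
Huang, Z., and Kannan, S. 2012. The exponential mechanism for social welfare: Private, truthful, and nearly optimal. In \emph{FOCS}.

\bibitem[Jehiel and Moldovanu(2001)]{JM}
Jehiel, P., and Moldovanu, B. 2001. Efficient design with interdependent valuations. \emph{Econometrica} 69:1237--1259.

\bibitem[Mezzetti(2004)]{Mezzetti}
Mezzetti, C. 2004. Mechanism design with interdependent valuations: Efficiency. \emph{Econometrica} 72:1617--1626.

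\bibitem[Porter et~al.(2008)]{Porter}
Porter, R.; Ronen, A.; Shoham, Y.; and Tennenholtz, M. 2008. Fault tolerant mechanism design. \emph{Artificial Intelligence} 172:1783--1799.

\bibitem[Ramchurn et~al.(2009)]{Ramchurn}
Ramchurn, S.~D.; Mezzetti, C.; Giovannucci, A.; Rodriguez-Aguilar, J.~A.; Dash, R.~K.; and Jennings, N.~R. 2009. Trust-based mechanisms for robust and efficient task allocation in the presence of execution uncertainty. \emph{Journal of Artificial Intelligence Research} 35:119--159.

\bibitem[Rochet(1987)]{Rochet}
Rochet, J.-C. 1987. A necessary and sufficient condition for rationalizability in a quasi-linear context. \emph{Journal of Mathematical Economics} 16:191--200.

\bibitem[Savage(1971)]{Savage}
Savage, L.~J. 1971. Elicitation of personal probabilities and expectations. \emph{Journal of the American Statistical Association} 66:783--801.

\bibitem[Sion(1958)]{Sion}
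Sion, M. 1958. On general minimax theorems. \emph{Pacific Journal of Mathematics} 8:171--176.

\bibitem[Zhao et~al.(2015)]{Zhao}
Zhao, D.; Ramchurn, S.~D.; and Jennings, N.~R. 2015. Efficient task collaboration with execution uncertainty. arXiv preprint. See also: Fault tolerant mechanism design for general task allocation. In \emph{AAMAS}, 2016.

\end{thebibliography}
\end{document}
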